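# How Many Tikhonov Solutions Does Balancing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lepskij balancing principle and its fast variant compute of the order of $\log(1/\delta)$ regularized solutions at noise level $\delta$. We determine how many are needed for Tikhonov regularization with singular values $k^{-\lambda}$ and independent Gaussian noise coefficients of known standard deviation $\delta k^{\varepsilon}$, where $\varepsilon\ge0$ and $\lambda>\varepsilon+1/2$. We consider rules which see the data through norms and inner products of the solutions they compute.

For a mean square oracle inequality on the unit ball, $(1+o(1))\log\log(1/\delta)/\log\beta$ solutions are necessary and sufficient in the worst case. The base $\beta$ is explicit; for white noise and $\lambda=1$ it equals $3$. The order $\log\log(1/\delta)$ remains necessary when the norm of the solution is known up to a factor of two.

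## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be an injective compact operator between real Hilbert spaces, with singular system $A\varphi_k=s_k\psi_k$. We want to solve $Ax=y$ from data $y^\delta=y+\xi$. For the operator and the noise we take the model of [Bau10a]:
$$
s_k=k^{-\lambda},\qquad \langle\xi,\psi_k\rangle\sim\mathcal N(0,\delta^2k^{2\varepsilon})\ \text{ independent}. \tag{1}
$$
Throughout, $\lambda,\varepsilon,\delta$ are known, $\varepsilon\ge0$ and $\lambda>\varepsilon+1/2$. The last condition says that the Tikhonov solutions
$$
x_t^\delta=(A^*A+e^{-t})^{-1}A^*y^\delta
$$
have finite variance. The solution $x$ is deterministic. We ask for a parameter choice $\hat t$ which fulfills the oracle inequality
$$
\mathbb E\|x^\delta_{\hat t}-x\|^2\le K\inf_{t\ge0}\mathbb E\|x_t^\delta-x\|^2. \tag{2}
$$

The balancing principle [Lep90, MP03, BP05] compares solutions on a grid of about $\log(1/\delta)$ parameters. Such grids are also used by the statistical Raus–Gfrerer rule [JM13] and by the refinements [SW19, LW24], which avoid the logarithmic loss in accuracy for mildly ill-posed problems.

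Bauer [Bau10a] asked whether balancing can match the speed of the discrepancy principle. His fast balancing stops near the optimal index. It is analyzed for random $x$ in [Bau10a], and for Tikhonov regularization and regular $x$ in [Bau10b]. The number of solutions is still of order $\log(1/\delta)$.

The discrepancy principle itself can be run by bisection; compare [Ye92] for the related sphere-constrained problem. Under white noise, however, it adapts only over a restricted range [BHR18a, BHR18b, Sta20]. The lower bounds of [BHR18a] concern stopping times, which visit the parameters in increasing order. We know of no lower bound for rules which may jump between parameters. This leaves three questions:

- How many solutions must be computed if (2) is to hold for every $x$ with $\|x\|\le1$?
- Is the speed of bisection the right benchmark?
- Does the cost disappear when the size of $x$ is known?

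We count Tikhonov solutions because each new parameter means a new linear system. For spectral cut-off, the finest solution contains all coarser ones.

Put $D=\log(1/\delta)$, $\Lambda=\log D$ and
$$
\kappa=\frac{1+2\varepsilon}{2\lambda},\qquad \omega=\frac1{4\lambda},\qquad c=2+\kappa,
$$
$$
\beta_1=\frac{\kappa(1-\kappa+\omega)}{(1-\kappa)(\kappa-\omega)},\qquad
\beta_2=\frac{c+1+\sqrt{(c+1)^2+2(c-1)}}2 .
$$
Then $0<2\omega\le\kappa<1$, $\beta_1>1$ and $\beta_2>c+1>3$. We show that, among the rules of Definition 2.2 and for every sufficiently large constant $K$, the least worst-case number of solutions is
$$
\frac{\log\log(1/\delta)}{\log\min\{\beta_1,\beta_2\}}+O(\log\log\log(1/\delta)). \tag{3}
$$
The base $\beta_1$ measures how wide a range of parameters one solution can rule out. The base $\beta_2$ is the speed at which the balance point of bias and noise can then be located.

Section 2 fixes the cost model. Section 3 constructs a rule attaining (3), and Section 4 shows that no rule is faster.

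## 2. Parameter Choice Rules and Their Cost

We assume that $\delta$ is small. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\lambda$, $\varepsilon$ and the integer $b$ below.

Outside the statements of the theorems and of Corollary 4.6, we divide $x$ and the data by $\delta$. The unit ball becomes $\|x\|\le e^D$. The data coefficients become
$$
y_k^\delta=y_k+\sigma_k\zeta_k,\qquad \sigma_k=k^\varepsilon,
$$
with independent standard normal $\zeta_k$. We call $\pi_k=2\lambda\log k$ the *position* of the index $k$, so that
$$
s_k^2=e^{-\pi_k},\qquad k=e^{2\omega\pi_k},\qquad \sigma_k^2=e^{(\kappa-2\omega)\pi_k}.
$$
The filter factors are $f_t=(1+e^{\pi_k-t})^{-1}$ and $r_t=1-f_t$; their dependence on $k$ is suppressed. They satisfy $\partial_tr_t=-r_tf_t$ and $f_t=e^ts_k^2r_t$.

**Definition 2.1 (Bias and Noise Behavior).** Let $x_t$ be the regularized solution for exact data. Define
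$$
B(t)=\|x_t-x\|^2,\qquad \varrho(t)^2=\mathbb E\|x_t^\delta-x_t\|^2,\qquad R(t)=B(t)+\varrho(t)^2,
$$
and $R_*=\inf_{t\ge0}R(t)$.

Splitting the sums at $\pi_k=t$ gives, for $t\ge0$,
$$
\varrho(t)^2\asymp e^{(1+\kappa)t},\qquad \sum_kf_t^2\sigma_k^4\lesssim e^{2(\kappa-\omega)t}. \tag{4}
$$
In particular $R_*\gtrsim1$. The function $B$ is nonincreasing, whereas $\|x_t\|$ and $\|x_t^\delta-x_t\|$ are nondecreasing. For $t,t'\ge0$ we also have
$$
\tfrac14e^{-2t}\|x\|^2\le B(t)\le\|x\|^2,\qquad R(t')\le e^{2|t-t'|}R(t). \tag{5}
$$

**Definition 2.2 (Rule with $q$ Solves).** Fix an integer $b\ge2$. A rule with $q$ solves names real numbers $t_1,\dots,t_{q+1}$ one after another. After naming $t_i$, $i\le q$, it is told the exact value of
$$
\sum_kw(s_k^2)(y_k^\delta)^2\qquad\text{for every}\qquad w(z)=\frac{zP(z)}{\prod_{j\le i}(z+e^{-t_j})^b},\quad \deg P\le2bi, \tag{6}
$$
where $P$ is a polynomial. Each $t_i$ is a measurable function of the earlier answers and of an independent random seed. The output is $\hat t=t_{q+1}$.

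**Remark 2.3.**

- The answers contain all inner products $\langle x_{t_i}^\delta,x_{t_j}^\delta\rangle$, $\langle Ax_{t_i}^\delta,Ax_{t_j}^\delta\rangle$ and $\langle Ax_{t_i}^\delta,y^\delta\rangle$. Thus they contain the distances used by balancing and quasi-optimality, and all differences of squared residuals. Our rule uses only these inner products.
- A larger $b$ allows, at no charge, a bounded number of further solves with each matrix and of multiplications by $A^*A$. This covers the Raus–Gfrerer functional and iterated Tikhonov solutions.
- Some restriction is needed, since a rule which knows the singular vectors needs no solves. Long Krylov iterations that treat all parameters at once [FM99] are also outside the model.

## 3. A Faster Balancing Principle

### 3.1. Centered Functionals

The noise in a squared distance fluctuates much less than its mean. We therefore subtract the mean, as is standard in signal detection [IS03]. Let $\mathbb E_0$ denote expectation for $x=0$.

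**Definition 3.1 (Centered Functionals).** For real arguments define
$$
F(t)=\sum_kf_ty_k^2,\qquad H_p(l,u)=\sum_kr_lr_uf_p^2\langle x,\varphi_k\rangle^2 .
$$
For integers $p\ge0$ and $0\le l,u<p$ define
$$
\hat F(p)=\langle Ax_p^\delta,y^\delta\rangle-\mathbb E_0\langle Ax_p^\delta,y^\delta\rangle,
$$
$$
\hat H_p(l,u)=\frac{\langle x_p^\delta-x_l^\delta,x_p^\delta-x_u^\delta\rangle-\mathbb E_0\langle x_p^\delta-x_l^\delta,x_p^\delta-x_u^\delta\rangle}{(1-e^{l-p})(1-e^{u-p})}.
$$

Both estimates are unbiased; for the second, use $f_p-f_l=(1-e^{l-p})r_lf_p$.

**Lemma 3.2.**

(a) $F$ is nondecreasing and $e^{-t}F(t)$ is nonincreasing. Moreover $F(t)\le\|x\|^2$ and $\|x_t\|^2\le e^tF(t)$.

(b) $H_p(l,u)$ is nondecreasing in $p$ and nonincreasing in $l$ and $u$. Moreover
$$
H_p(t,t)\le\min\{B(t),\|x_p\|^2\},\qquad \sqrt{B(t)}\le\sqrt{H_p(t,t)}+\sqrt{B(p)} .
$$

(c) For $x\ne0$, the function $\gamma(t)=t+\log H_p(t,t)$ is $1$-Lipschitz, and
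$$
\int_l^ue^{\gamma(t)}\,dt=(e^u-e^l)H_p(l,u).
$$

*Proof.* Part (a) follows from $f_t=e^ts_k^2r_t$ and $s_k\le1$. Part (b) follows from the monotonicity of the filters and $r_t=r_tf_p+r_tr_p$. For (c), use $\partial_t\log r_t^2\in[-2,0]$ and $\int_l^ue^tr_t^2\,dt=(e^u-e^l)r_lr_u$. $\square$

Put $\theta(p)=e^{(\kappa-\omega)p+\sqrt p}$. We call an integer $p$ *reliable* if, for all integers $0\le l,u<p$,
$$
|\hat F(p)-F(p)|\le\frac{F(p)+\theta(p)}4,\qquad
|\hat H_p(l,u)-H_p(l,u)|\le\frac{H_p(l,u)+e^p\theta(p)}4 .
$$

**Lemma 3.3.** Let $Z$ be the largest unreliable integer, with $Z=0$ if there is none. Then $Z$ is almost surely finite and, uniformly in $x$,
$$
\mathbb P(Z=p)\le C(1+p^2)\exp(-e^{\sqrt p}/C).
$$

*Proof.* Both $\hat F(p)$ and $e^{-p}\hat H_p(l,u)$ have the form
$$
T=\sum_kw_k\big((y_k^\delta)^2-\sigma_k^2\big),\qquad 0\le w_k\le f_p .
$$
Let $S^2=\sum w_k^2\sigma_k^4$. By (4), $S\lesssim\theta(p)e^{-\sqrt p}$.

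The part of $T-\mathbb ET$ which is linear in the noise is Gaussian with variance at most $4S\,\mathbb ET$. Its modulus is therefore at most $\mathbb ET/4+4S\zeta^2$ for a standard normal $\zeta$. The quadratic part $Q=\sum w_k\sigma_k^2(\zeta_k^2-1)$ satisfies $\mathbb Ee^{\pm Q/(4S)}\le e^{1/8}$.

Hence each of the $1+p^2$ conditions fails with probability at most $C\exp(-e^{\sqrt p}/C)$. A union bound and the Borel–Cantelli lemma finish the proof. $\square$

### 3.2. Locating the Balance Point

We will solve $H_p(t,t)=e^{(1+\kappa)t}$, that is, $\gamma(t)=ct$. This is a fixed point problem with contraction factor $1/c$. With function values alone, the optimal method gains a factor $c+1$ per evaluation [SW87]. By Lemma 3.2(c), we also know approximately the maximum of $\gamma$ between two evaluated points. This raises the factor to $\beta_2$.

**Lemma 3.4 (Search).** Let $\gamma:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Suppose the solution $\tau$ of $\gamma(\tau)=c\tau$ lies in a known interval of length $\ell_0$. Suppose that values of $\gamma$, and maxima of $\gamma$ between evaluated points, are available with error at most $\eta$.

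Then $n$ evaluations locate $\tau$ in an interval of length at most $3(\beta_2^{-n}\ell_0+6\eta)$. All evaluation points are within $3\max\{\ell_0,6\eta\}$ of $\tau$.

*Proof.* Write $\beta=\beta_2$ and $a=\beta-(c+1)/2$. From $\beta^2=(c+1)\beta+(c-1)/2$ we get $1<a<3$ and
$$
a+\tfrac{c-1}2=\beta-1,\qquad 2a\beta=(c+1)\beta+c-1,\qquad 2a^2\le c(c+1). \tag{7}
$$
Let $h(t)=\gamma(t)-ct$. The Lipschitz condition gives
$$
\tau-t=h(t)/c'\quad\text{for some }c'\in[c-1,c+1]. \tag{8}
$$

Put $\ell_{i+1}=\ell_i/\beta+4\eta$. After $i$ evaluations we will know a number $L$ and be in one of two states:

- **(I)** $L\le\tau\le L+\ell_i$.
- **(II)** $L\le\tau\le u\le L+a\ell_i$, where $u$ is an evaluated point and $\gamma(u)\le cL+(u-L)+2\eta$.

We start in state (I). For the next step put $\ell=\ell_i/\beta$ and evaluate at $t=L+a\ell$. Let $\hat h$ be the approximate value of $h(t)$.

*Case 1: $\hat h\le-\eta$.* Then $\tau\le t$. By (8), state (II) holds with $u=t$ and with $L$ replaced by $\max\{L,\ t+(\hat h-\eta)/(c-1)\}$.

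*Case 2: $-\eta<\hat h\le\frac{c^2-1}2\ell+\eta$.* By (8), $\tau-t-\hat h/(c+1)$ lies in $[-2\eta,\ell+2\eta]$. This gives state (I).

*Case 3: $\hat h>\frac{c^2-1}2\ell+\eta$.* Now
$$
\tau\ge t+\tfrac{c-1}2\ell=L+(\beta-1)\ell .
$$
If we were in state (I), then $\tau\le L+\beta\ell$, and we are in state (I) again.

If we were in state (II), then $t<\tau\le u$. Let $m=\gamma(s)$ be the maximum of $\gamma$ on $[t,u]$, so that $m\ge c\tau$. The function $\gamma(v)+v$ is nondecreasing. On $[t,u]$ it is therefore at most
$$
G=(c+1)L+2a\beta\ell+2\eta .
$$
If $s\ge\tau$, add the inequalities $m-s\le(c-1)\tau$ and $m+s\le G$. By (7),
$$
2(m-c\tau)\le G-(c+1)\tau\le2c\ell+2\eta .
$$
If $s<\tau$, use $(c+1)\tau\le G$ and (7):
$$
m-c\tau\le\tau-t\le\frac{2a^2\ell+2\eta}{c+1}\le c\ell+\eta .
$$
In both cases the approximate maximum $\hat m$ places $\tau$ in $[\hat m/c-\ell-2\eta,\ \hat m/c+\eta]$. This is state (I).

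Finally, $\ell_i\le\beta^{-i}\ell_0+6\eta$ and $\ell_i\le\max\{\ell_0,6\eta\}$. In each step both $t$ and $\tau$ lie in $[L,L+a\ell_i]$. The assertions follow. $\square$

### 3.3. The Method

Put
$$
i_0=\lceil40/\omega\rceil,\qquad I=\lceil4\beta_1i_0/(\kappa-\omega)\rceil .
$$
Let $N_0$ be the least multiple of $I$ with $(\kappa-\omega)N_0\ge2D$. Let $N_{j+1}$ be the least multiple of $I$ with
$$
N_{j+1}\ge\frac{N_j}{\beta_1}+\frac{\sqrt{N_j}}{\kappa(1-\kappa)}. \tag{9}
$$
We continue this sequence as long as it strictly decreases. Its last member $N_J$ is bounded by a constant.

**Definition 3.5 (Search Balancing).** The parameter $n_*$ is obtained in three steps.

1. *Detection.* Find the first $j\in\{1,\dots,J\}$ with $\hat F(N_j)>\theta(N_j)$, and put $U=N_{j-1}$. If there is none, put $U=N_J$ and return $0$.

2. *Coarse balancing.* Put $d=U/I$. Find the largest integer $i\in[i_0,I-5]$ with
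$$
\hat H_{(i+5)d}(id,id)>e^{(1+\kappa)id}. \tag{10}
$$
If there is none, return $i_0d$. Otherwise put $p=(i+5)d$.

3. *Search.* Apply Lemma 3.4 to $\gamma(t)=t+\log H_p(t,t)$. Start from $[id-1,(i+1)d+1]$, take $\eta=3+\log U$, and make $\lceil\log(d+2)/\log\beta_2\rceil$ evaluations. Round all points up to integers. Estimate values, and maxima on $[n,n']$ with $n<n'$, by
$$
\hat\gamma(n)=n+\log\hat H_p(n,n)\qquad\text{and}\qquad\log\big((e^{n'}-e^n)\hat H_p(n,n')\big).
$$
For $n=n'$ use $\hat\gamma(n)$. Round the final interval outward and bisect it over the integers according to the sign of $\hat\gamma(n)-cn$. Return one of the last two endpoints.

If an instruction in Step 3 is undefined, or involves an index outside $[0,p-1]$, return $0$.

**Lemma 3.6.** Let $\|x\|\le e^D$ and $j\ge0$. Suppose that $N_1,\dots,N_j$ are reliable and that $\hat F\le\theta$ at each of them. Then $F(N_j)\le2\theta(N_j)$, and
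$$
\|x\|^2\lesssim B(t)+e^{(1+\kappa)\max\{t,N_j\}}\qquad\text{for all }t\ge0. \tag{11}
$$

*Proof.* We have $F\le e^{2D}\le e^{(\kappa-\omega)N_0}$. Hence $F(N_0)\le\theta(N_0)$, and $F(t)\le e^{\kappa t}$ for $t\ge N_0$. Reliability gives $F(N_i)\le2\theta(N_i)$ for $1\le i\le j$.

For $N_{i+1}\le t\le N_i$ with $i<j$, Lemma 3.2(a) and (9) yield
$$
\begin{aligned}
F(t)&\le\big(e^{t-N_{i+1}}F(N_{i+1})\big)^\kappa F(N_i)^{1-\kappa}\\
&\le2\exp\Big(\kappa t-\kappa(1-\kappa+\omega)N_{i+1}+(1-\kappa)(\kappa-\omega)N_i+\sqrt{N_i}\Big)\le2e^{\kappa t}.
\end{aligned}
$$
Thus $\|x_t\|^2\le2e^{(1+\kappa)\max\{t,N_j\}}$ for all $t\ge0$. Now use $\|x\|^2\le2B(t)+2\|x_t\|^2$. $\square$

This means that no parameter beyond $N_j$ beats the zero estimate by more than a constant factor, although only $j$ of these parameters were tried.

**Lemma 3.7.** If $\|x\|\le e^D$, then $R(n_*)\lesssim R_*+e^{CZ}$ almost surely.

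*Proof.* Fix a large constant $C_1$, in particular $C_1>N_J$. We always have $n_*\le U$.

*Small $U$.* Suppose $U<C_1(Z+1)$. Let $N_j$ be the smallest member of the sequence which is at least $C_1(Z+1)$, or $N_0$ if there is none. Then $N_j\le\beta_1C_1(Z+1)$, and Lemma 3.6 applies to it. Since $R(n_*)\le\|x\|^2+\varrho(U)^2$, the assertion follows from (11).

From now on let $U\ge C_1(Z+1)$. Then every index $N_j$ tested in Step 1, and every subscript of $\hat H$ in Steps 2 and 3, is reliable. Lemma 3.6 applies with $N_j=U$. Step 1 has stopped at an index $N\ge U/\beta_1$ with $F(N)\ge\theta(N)/2$, so
$$
\|x\|^2\gtrsim e^{(\kappa-\omega)U/\beta_1}\ge e^{4i_0d}. \tag{12}
$$

*Step 2.* For any $i\ge i_0$ and $p=(i+5)d$ we have $\omega p\ge40d$. As $C_1$ is large, this gives
$$
e^p\theta(p)\le\tfrac14e^{(1+\kappa)id-10d}. \tag{13}
$$
Consequently $H_p(id,id)\ge\frac12e^{(1+\kappa)id}$ if (10) holds, and $H_p(id,id)\le2e^{(1+\kappa)id}$ if it fails.

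For $i=I-5$ we have $p=U$ and $H_U(id,id)\le\|x_U\|^2\le2e^U\theta(U)$. By (13), inequality (10) fails for this index.

*Step 3.* Suppose Step 2 selects $i$. Then (10) holds at $i$ and fails at $i+1$. By (8) and the monotonicity of $H$ in its subscript, the solution $\tau$ of $\gamma(\tau)=c\tau$ lies in $[id-1,(i+1)d+1]$. For $l,u\le p$, (13) gives
$$
H_p(l,u)\ge H_p(p,p)\ge e^{-10d}H_p(id,id)\ge e^p\theta(p).
$$
So every $\hat H_p(l,u)$ is correct within a factor of two.

For integers $0\le n<n'\le U$, the Lipschitz property shows that $\log\int_n^{n'}e^\gamma-\max_{[n,n']}\gamma$ lies in $[-1,\log U]$. By Lemma 3.2(c), all errors, including rounding, are therefore at most $\eta$. By Lemma 3.4, all indices stay in $[0,p-1]$, because $d$ is large. In the final bisection a sign can be wrong only within distance $1$ of $\tau$. Hence $|n_*-\tau|\le2$.

*The risk.* Put $t_0=\tau$ if Step 3 is reached, and $t_0=i_0d$ otherwise. In both cases
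$$
e^{(1+\kappa)t_0}\lesssim B(t_0).
$$
In the first case this follows from $H_p(\tau,\tau)\le B(\tau)$, and in the second from (5) and (12). By (4) and (5), it remains to show $B(t_0)\lesssim R(t)$ for all $t\ge0$.

For $t\le t_0$ this is monotonicity. For $t\ge U$ it follows from (11). Let $t_0<t<U$. If (10) fails at all of $n,\dots,I-5$, then Lemma 3.2(b) and downward induction on $n$ give
$$
\sqrt{B(nd)}\le\sqrt{B(t)}+\sqrt2\sum_{m\ge n,\ md<t}e^{(1+\kappa)md/2}\lesssim\sqrt{R(t)} .
$$
If $t_0=i_0d$, take $n=i_0$. If $t_0=\tau$, take $n=i+1$ and use
$$
\sqrt{B(\tau)}\le e^{(1+\kappa)\tau/2}+\sqrt{B(p)},\qquad B(p)\le B((i+1)d).\qquad\square
$$

**Theorem 3.8.** In model (1), search balancing fulfills (2) for all $\|x\|\le1$, with $K$ depending only on $\lambda$ and $\varepsilon$. On every run it uses at most
$$
\frac{\Lambda}{\log\min\{\beta_1,\beta_2\}}+C\log\Lambda
$$
solves. If Step 1 is omitted and $U=N_0$, it fulfills (2) for all $\frac12\le\|x\|\le1$ and uses at most $\Lambda/\log\beta_2+C\log\Lambda$ solves.

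*Proof.* Lemmas 3.3 and 3.7 give $\mathbb EB(n_*)\lesssim R_*$. By (4) and Lemma 3.7, $n_*\le\max\{\bar t,C(Z+1)\}$ for a deterministic $\bar t$ with $\varrho(\bar t)^2\lesssim R_*$. The propagated noise is monotone, and its fourth moment is at most $3\varrho^4$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb E\|x_{n_*}^\delta-x_{n_*}\|^2\le\varrho(\bar t)^2+\sqrt3\sum_{p\ge0}\varrho(C(p+1))^2\,\mathbb P(Z=p)^{1/2}\lesssim R_* .
$$
This proves (2).

The definition of the sequence implies $\sqrt{N_{j+1}}\le\sqrt{N_j/\beta_1}+C$, and hence $\sqrt{N_j}\le\beta_1^{-j/2}\sqrt{N_0}+C$. Since the $N_j$ are distinct integers, Step 1 uses at most $\log(N_0/U)/\log\beta_1+C$ solves. Step 2 uses at most $I$. Step 3 uses at most $\log U/\log\beta_2+C\log\eta$. Adding these and using $U\le N_0\asymp D$ gives the count.

In the variant, Lemma 3.6 applies with $j=0$, and (12) follows from the lower bound on $\|x\|$. The rest of the proof is unchanged. $\square$

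## 4. Lower Bounds

We hide a part of $x$ in a range of positions that the rule has not visited. We allow the constant in (2) to be as large as $K=D^b$.

We may assume $q\le\Lambda/\log\min\{\beta_1,\beta_2\}$, since otherwise the bounds below hold already. Put
$$
M=2b(q+1)\lesssim\Lambda,\qquad g=C_2\Lambda,
$$
where $C_2$ is a sufficiently large constant. We call a quantity *negligible* if it is $o(3^{-q})$ as $\delta\to0$, uniformly in this range of $q$. For example, $C^MD^Ce^{-g/C}$ is negligible once $C_2$ is large compared with $C$.

The *slots at $s$* are the $M+1$ intervals
$$
s+\Big[\frac{2i}{2M+1},\frac{2i+1}{2M+1}\Big],\qquad 0\le i\le M.
$$
For $s\ge g$, each slot contains $\gtrsim e^{2\omega s}/M$ positions $\pi_k$.

### 4.1. Unvisited Windows

**Lemma 4.1 (Interpolation).** Let $w$ be as in (6), with all $t_j$ outside $(l,u)$, and put $W(t)=w(e^{-t})$. Choose one point in each slot at $l$, and let $W_l$ be the maximum of $|W|$ over these points. Define $W_u$ in the same way. Then, for every integer $\nu$ and every $t\in[l,u]$,
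$$
|W(t)|\le C^M\big(e^{\nu(t-l)}W_l+e^{(\nu+1)(t-u)}W_u\big).
$$

*Proof.* On $[l,u+1]$, the factor $e^{-t}+e^{-t_j}$ is within a factor $4$ of $e^{-t_j}$ if $t_j\le l$, and of $e^{-t}$ if $t_j\ge u$. So $|W|$ is within a factor $4^M$ of $|\sum_nc_ne^{nt}|$, where $n$ runs through $M+1$ consecutive integers of modulus at most $M+1$.

In the variable $z=e^{l-t}$, the points chosen at $l$ lie in $[1/e,1]$ and satisfy $|z_i-z_j|\ge|i-j|/(e(2M+1))$. The coefficients of their Lagrange polynomials are thus bounded by
$$
\frac{2^M(e(2M+1))^M}{i!\,(M-i)!}\le C^M .
$$
It follows that $|c_n|e^{nl}\le C^MW_l$, and likewise $|c_n|e^{nu}\le C^MW_u$. Use the first bound for $n\le\nu$ and the second for $n\ge\nu+1$. $\square$

The answers (6) are linear in $Y_k=(y_k^\delta)^2$. Given an open interval, the *stopped record* of the rule consists of its seed and of all parameters and answers until it first names a parameter in that interval. This parameter is included, but its answer is not. The next lemma is the usual entropy argument for adaptive linear measurements; compare [ACD13].

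**Lemma 4.2 (Hiding).** Let $\mathcal F$ be a finite set of more than $M$ indices. Consider two laws for $(Y_k)$, whose means differ by a finitely supported vector $\Delta$. Under both, the $Y_k$ with $k\in\mathcal F$ are independent Gaussians with variances $v_k^2>0$, and the others are deterministic. Put $\|w\|^2=\sum_{k\in\mathcal F}w(s_k^2)^2v_k^2$. Suppose that
$$
\Big|\sum_kw(s_k^2)\Delta_k\Big|\le\eta\|w\|
$$
for all $w$ in (6) whose parameters avoid $(l,u)$. Then the two laws of the record stopped at $(l,u)$ have total variation distance at most $\eta/2$.

*Proof.* Fix the seed. The spaces in (6) are nested, and $\|\cdot\|$ is a Euclidean norm on each of them. By Gram–Schmidt, we may assume that the rule receives its answers one at a time for orthonormal $w_1,w_2,\dots$, each determined by the earlier answers.

Projections of a standard Gaussian vector on directions chosen in this way are independent and standard normal. Given the past, the next answer is therefore Gaussian with variance one under both laws. The two means differ by $\sum_kw_j(s_k^2)\Delta_k$.

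By hypothesis, the squares of these differences sum to at most $\eta^2$ along every stopped record. The chain rule bounds the relative entropy by $\eta^2/2$, and Pinsker's inequality gives the assertion. $\square$

**Lemma 4.3 (Error Outside a Window).** Let $g\le l<u$.

(a) If $\pi_k\ge l$ and $|\sigma_k\zeta_k|\le|y_k|/4$, then $\|x_t^\delta-x\|^2\ge e^{\pi_k}y_k^2/8$ for all $t\le l$.

(b) Suppose $y_k=0$ whenever $\pi_k\in[u-1,u]$. Outside an event of negligible probability, $\|x_t^\delta-x\|^2\gtrsim e^{(1+\kappa)u}$ for all $t\ge u$.

*Proof.* In (a) we have $f_t\le1/2$, and hence $|f_ty_k^\delta-y_k|\ge\frac38|y_k|$.

In (b) there are $\asymp e^{2\omega u}$ indices with $\pi_k\in[u-1,u]$. Each has $f_t\ge1/2$ and contributes $\gtrsim e^{(1+\kappa-2\omega)u}\zeta_k^2$. Apply Chebyshev's inequality to the sum of these $\zeta_k^2$. $\square$

Below, $\mu$ denotes the law $\mathcal N(1,D^{-2})$ conditioned on $[1/2,3/2]$. Its density is at most $D$. Its total variation distance from $\mathcal N(1,D^{-2})$ is at most $2e^{-D^2/8}$.

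### 4.2. Hiding Behind the Noise

**Theorem 4.4.** In model (1), suppose a rule with $q$ solves fulfills (2) for all $\|x\|\le1$, with $K\le D^b$. Then
$$
q\ge\frac{\Lambda-\log\Lambda}{\log\beta_1}-C .
$$

*Proof.* Given $l$, define $m$ and $u$ by
$$
(1-\kappa)m=(1-\kappa+\omega)l+g,\qquad(\kappa-\omega)u=\kappa m+g. \tag{14}
$$
Then $m\ge l+g$, $u\ge m+g$ and $u=\beta_1l+Cg$. Starting with $l=g$, form $q+2$ adjacent windows $(l,u)$. The last one ends before $C\beta_1^qg$. It suffices to derive a contradiction from the assumption that it ends before $D$.

The rule names $q+1$ parameters. Under $x=0$, some fixed window $(l,u)$ is therefore avoided by all of them with probability at least $1/(q+2)$.

Choose $k_*$ with $\pi_{k_*}\in[m,m+1]$. Let $x'$ be the multiple of $\varphi_{k_*}$ with $y_{k_*}^2=e^{\kappa m+g/2}$. Then $\|x'\|^2\le e^{2u}\le e^{2D}$. For this solution,
$$
R_*\le R(m+g/8)\lesssim e^{(1+\kappa)m+g/4}. \tag{15}
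$$

We now compare the stopped records under $0$ and $x'$. The $\chi_1^2$ density exceeds $1/7$ on $[1/2,3/2]$. So $\chi_1^2$ is a mixture in which $\mu$ has weight $1/(7D)$. For the indices in the slots at $l$ and $u$, generate $\zeta_k^2$ from this mixture. Let $\mathcal F$ be the set of indices which use $\mu$.

There are at most $Ce^D$ such indices, so replacing $\mu$ by $\mathcal N(1,D^{-2})$ causes a negligible error. Apart from a further event of negligible probability:

- every slot at $s\in\{l,u\}$ contains $\gtrsim e^{2\omega s}/(MD)$ elements of $\mathcal F$;
- $|\sigma_{k_*}\zeta_{k_*}|\le|y_{k_*}|/4$.

Condition on $\mathcal F$ and on the noise outside $\mathcal F$. We are in the setting of Lemma 4.2 with $v_k=\sigma_k^2/D$. The vector $\Delta$ is supported at $k_*$, and $|\Delta_{k_*}|\le2y_{k_*}^2$. In each slot choose the element of $\mathcal F$ at which $|W|$ is smallest. This gives
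$$
W_s\lesssim M^{1/2}D^{3/2}e^{-(\kappa-\omega)s}\|w\|,\qquad s\in\{l,u\}.
$$
Lemma 4.1 with $\nu=-1$, together with (14), yields
$$
|W(\pi_{k_*})\Delta_{k_*}|\le C^MD^{3/2}e^{\kappa m+g/2}\big(e^{l-m-(\kappa-\omega)l}+e^{-(\kappa-\omega)u}\big)\|w\|=2C^MD^{3/2}e^{-g/2}\|w\| .
$$
The two laws of the stopped record thus differ negligibly.

Hence, under $x'$ too, $\hat t\notin(l,u)$ with probability $\gtrsim1/(q+2)$. By Lemma 4.3, the mean square error is $\gtrsim e^{(1+\kappa)m+g/2}/(q+2)$. Together with (15) this gives $K\gtrsim e^{g/4}/(q+2)$. For large $C_2$ this contradicts $K\le D^b$. $\square$

### 4.3. Hiding Behind the Solution

The preceding proof uses solutions of very small norm. We now keep the norm nearly fixed and let one part of $x$ hide the next. The argument is a randomized form of the resisting oracle of [NY83]. Put
$$
\bar\beta_2=\max\Big\{\beta_2,\frac{2c}{c-1}\Big\}.
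$$

**Theorem 4.5.** In model (1), suppose a rule with $q$ solves fulfills (2) for all $\frac12\le\|x\|\le1$, with $K\le D^b$. Then
$$
q\ge\frac{\Lambda-\log\Lambda}{\log\bar\beta_2}-C .
$$

*Proof.* Write $\beta=\bar\beta_2$ and $a=\beta-(c+1)/2>1$. Then
$$
(c-1)\beta\ge2c,\qquad 2a\beta\ge(c+1)\beta+c-1. \tag{16}
$$
Put $L_0=2D/c$ and $\ell_0=\omega L_0/20$. It suffices to derive a contradiction from $\beta^{-q-1}\ell_0\ge2g$. The proof has four parts.

*The tree.* A node has a center $L$, a size $\ell$ and a type. Its window $(l,u)$ is
$$
\big(L-\tfrac{c-1}2\ell,\ L+c\ell\big)\ \text{ for type A},\qquad (L-c\ell,\ L+a\ell)\ \text{ for type B}.
$$
To each endpoint $s$ of the window we assign the height $\Gamma=cL+|s-L|$.

The root has type A, center $L_0$ and size $\ell_0$. Every node has two children of size $\ell'=(\ell-g)/\beta$. One has type B and center $L$; the other has type A and center $L+(\beta-1)\ell'$. Down to depth $q+1$, all sizes are at least $g$.

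For the four endpoints of the children, the pairs $(s-L,\Gamma-cL)/\ell'$ are
$$
(-c,c),\qquad(a,a),\qquad\big(a,\ c(\beta-1)+\tfrac{c-1}2\big),\qquad(\beta-1+c,\ c\beta).
$$
So the children's windows are disjoint. By (16), they lie in the parent's window, at distance at least $g/2$ from its ends.

Again by (16), each of these four pairs $(X,X')$ satisfies
$$
X'-X\le(c-1)\beta,\qquad X'\le c\beta,\qquad X'+X\le2a\beta .
$$
Let $\Gamma_l,\Gamma_u$ be the parent's heights. Since $\ell=\beta\ell'+g$, every endpoint $(s,\Gamma)$ of a child satisfies
$$
\begin{aligned}
\Gamma-s&\le\Gamma_l-l-g, &\qquad \Gamma&\le\Gamma_u-g &&\text{(parent of type A)},\\
\Gamma&\le\Gamma_l-g, &\qquad \Gamma+s&\le\Gamma_u+u-g &&\text{(parent of type B)}.
\end{aligned} \tag{17}
$$

*The priors.* For an endpoint $(s,\Gamma)$, choose one index in each slot at $s$. We call these indices its *mask*, and put $E=\Gamma-2s$.

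For a node $v$, define a random $x$ as follows. Set $\langle x,\varphi_1\rangle=\frac34e^D$. On the masks of $v$ and of its ancestors, set $y_k=e^{E/2}\sqrt{V_k}$ with independent $V_k\sim\mu$. These masks are disjoint and contain $O(\Lambda^2)$ indices in total. All other coefficients vanish. Let $\mathbb P_v$ be the joint law of $x$, the noise and the seed.

All mask positions are within $4\ell_0$ of $L_0$, and $|E-\kappa L_0|\le15\ell_0$. On the masks we therefore have
$$
\sigma_k^2e^{-E}\le e^{-\omega L_0},\qquad\langle x,\varphi_k\rangle^2\le\tfrac32e^{2D-(1-\omega)L_0}. \tag{18}
$$
The second bound shows that $\frac12e^D\le\|x\|\le e^D$.

The density of $\sqrt{V_k}$ has total variation $O(D)$. By the first bound in (18), adding the noise changes the law of $y_k$ by $O(De^{-\omega L_0/2})$ in total variation. Up to a negligible error, the $Y_k$ on the masks are thus independent with laws $\mathcal N(e^E,e^{2E}D^{-2})$.

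*Descending the tree.* Let $v'$ be a child of $v$. Couple the sequences $(Y_k)$ under $\mathbb P_v$ and $\mathbb P_{v'}$ so that they differ only on the masks of $v'$. Apart from a negligible event, the differences there satisfy $|\Delta_k|\le2e^E$.

Let $\mathcal F$ consist of the two masks of $v$, and condition on everything outside $\mathcal F$. In the notation of Lemmas 4.1 and 4.2,
$$
W_l\le De^{2l-\Gamma_l}\|w\|,\qquad W_u\le De^{2u-\Gamma_u}\|w\| .
$$
Apply Lemma 4.1 with $\nu=1$ if $v$ has type A, and with $\nu=2$ if it has type B. By (17),
$$
\Big|\sum_kw(s_k^2)\Delta_k\Big|\le C^MDe^{-g}\|w\| .
$$
So the laws under $\mathbb P_v$ and $\mathbb P_{v'}$ of the record stopped at the window of $v$ differ negligibly.

For a node $v$ of depth $i$, let $\mathcal A_v$ be the event that $t_1,\dots,t_i$ avoid its window. The parameter $t_{i+1}$ cannot lie in both children's windows. Some child $v'$ therefore has
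$$
\mathbb P_v(\mathcal A_v\cap\mathcal A_{v'})\ge\tfrac12\mathbb P_v(\mathcal A_v).
$$
This event is determined by the stopped record, so its probability under $\mathbb P_{v'}$ differs only negligibly. By induction, there is a node $v$ of depth $q+1$ with $\mathbb P_v(\mathcal A_v)\ge3^{-q-1}$. On $\mathcal A_v$, the output $\hat t$ lies outside the window $(l,u)$ of $v$.

*The loss.* Let $L$ be the center of this node. Its ancestors have centers at most $L$. As $c>1$, all their endpoints satisfy $\Gamma\le cL+|s-L|$. A mask index thus contributes at most
$$
C\exp\big(\Gamma-s-2(L-s)_+\big)\le Ce^{(1+\kappa)L}
$$
to $B(L)$. The first coefficient contributes at most $e^{2D-2L}\le e^{\kappa L}$. Hence $R_*\lesssim\Lambda^2e^{(1+\kappa)L}$ for every $x$ in the support of the prior.

Apply Lemma 4.3, taking in part (a) an index of the left mask of $v$. Apart from a negligible event, every $t\notin(l,u)$ has
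$$
\|x_t^\delta-x\|^2\gtrsim\min\big\{e^{(1+\kappa)L+2(L-l)},\ e^{(1+\kappa)u}\big\}\ge e^{(1+\kappa)L+g}.
$$
Averaging (2) over the prior gives $K\gtrsim3^{-q}\Lambda^{-2}e^g$. For large $C_2$ this contradicts $K\le D^b$. $\square$

**Corollary 4.6 (Number of Solves).** Assume (1) with $\varepsilon\ge0$ and $\lambda>\varepsilon+1/2$. There is a constant $K_0$ such that the following holds for $K_0\le K\le(\log(1/\delta))^b$, as $\delta\to0$.

(a) The least $q$ for which a rule with $q$ solves fulfills (2) on $\|x\|\le1$ is given by (3).

(b) On $\frac12\le\|x\|\le1$, the least $q$ is of order $\log\log(1/\delta)$. If in addition $\lambda\le1+2\varepsilon$, it equals $\Lambda/\log\beta_2+O(\log\Lambda)$.

*Proof.* Theorem 3.8 gives the upper bounds, and Theorem 4.5 gives the order in (b).

If $\lambda\le1+2\varepsilon$, then $c\ge5/2$ and $(c-1)\beta_2>c^2-1>2c$. So $\bar\beta_2=\beta_2$, and Theorems 4.4 and 4.5 give both exact statements.

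Otherwise $\kappa<1/2$ and $\omega<1/4$, so
$$
\beta_1=\frac{\kappa}{\kappa-\omega}\Big(1+\frac{\omega}{1-\kappa}\Big)\le3<\beta_2 .
$$
Then Theorem 4.4 gives (a). $\square$

## 5. Conclusion

For Tikhonov regularization in model (1) and the rules of Definition 2.2, the three questions have the following answers.

- An oracle inequality on the whole unit ball costs of the order of $\log\log(1/\delta)$ solutions. No prior or regularity of $x$ is needed. Giving up a power of $\log(1/\delta)$ in accuracy does not change the leading term.
- Bisection corresponds to base $2$, and the true base can lie on either side of it. For white noise it always exceeds $2$. It equals $(4\lambda-1)/(2\lambda-1)$ above a threshold $\lambda\approx0.77$, and $\beta_2$ below. For $\lambda=3$ and $\varepsilon=1$ it is $7/5$, so no rule fulfilling (2) on the ball matches bisection.
- Knowing $\|x\|$ up to a factor of two changes at most the constant. For white noise and $\lambda=1$, the base rises from $3$ to $(7+\sqrt{61})/4\approx3.70$.

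These are asymptotic statements about the worst-case count. The additive constant coming from Step 2 is large, and we do not claim that search balancing, as defined here, beats fast balancing at realistic noise levels. For solutions of known size and $\lambda>1+2\varepsilon$, we have in general only placed the base between $\beta_2$ and $\bar\beta_2$.
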